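# Recommending Links to Control Elections: A (1 − 1/e − ε)-Approximation for Any Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A manipulator adds at most $B$ links from the seeds of a campaign to other voters, in order to increase the margin of a target candidate over the strongest opponent. For the margin between expected scores, under plurality and the Independent Cascade Model, Corò, D'Angelo and Velaj obtained the approximation factor $\frac13(1-1/e-\epsilon)$. We obtain $1-1/e-\epsilon$ in randomized polynomial time for every fixed $\epsilon>0$, for any number of candidates and any positional scoring rule. No constant above $1-1/e$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also study the expected *realized* margin, in which the strongest opponent depends on the outcome of the diffusion. For this objective we obtain $\rho-\epsilon$, where $\rho=\frac14\big(3(1-1/e)+(1-1/e)^3\big)\approx0.537$, in time polynomial also in $1/\epsilon$. Both algorithms extend to efficiently samplable triggering models in which the optimal gain is not superpolynomially small. In that class it is NP-hard to beat $\rho$ by a constant. For independent cascades alone, the factor $0.591$ is NP-hard to achieve for the realized margin.

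**Keywords:** election control; margin of victory; influence maximization; link recommendation; randomized rounding; hardness of approximation

## 1. Introduction

A political message on a social network can travel only along the links that the network provides. Whoever recommends new links can therefore affect an election, and it is natural to ask how well this can be done with limited computation.

Corò, D'Angelo and Velaj [1] formalized this question in the model of Wilder and Vorobeychik [2]. A set of seeds spreads a message in favor of a target candidate, and a manipulator adds a bounded number of links leaving the seeds. Their main result [1, Corollary 1] approximates the best increase in the margin of victory within $\frac13(1-1/e-\epsilon)\approx0.21$.

Their algorithm maximizes the votes gained by the target and disregards which opponents lose them. The disregarded term is a minimum of submodular functions, and by itself it is NP-hard to approximate within any constant [2, Theorem 4]. We show that it nevertheless causes no loss in the approximation factor of the margin.

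### 1.1. Original Contribution

Throughout the paper,
$$\alpha=1-\frac1e=0.63212\ldots,\qquad \rho=\frac{3\alpha+\alpha^3}{4}=0.53723\ldots$$

Two objectives appear in the literature. The one of [1], denoted MOV, compares expected scores. The one of [2], which we denote RMOV, takes the margin in each outcome of the diffusion and then averages. The table gives our results, with $n$ the input size. The algorithms are randomized and allow any number of candidates and any positional scoring rule.

| Objective | Model | Our factor | Time | NP-hard factor |
|---|---|---|---|---|
| MOV | independent cascade, or triggering† | $\alpha-\epsilon$ | $n^{O(1/\epsilon)}$ | $\alpha+\epsilon$ |
| RMOV | triggering† | $\rho-\epsilon$ | $\mathrm{poly}(n,1/\epsilon)$ | $\rho+\epsilon$ |
| RMOV | independent cascade | $\rho-\epsilon$ | $\mathrm{poly}(n,1/\epsilon)$ | $0.591$ |

† Under the sampling condition (b) of Section 4.

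The first row triples the guarantee of [1] and meets the known barrier for influence maximization. Its proof uses the fact that the losses of the opponents add up to the gain of the target. This bounds the *sum* of their variances under randomized rounding, however many opponents there are.

The algorithm of the other two rows also gives $\rho-\epsilon$ for MOV in time $\mathrm{poly}(n,1/\epsilon)$. Both algorithms apply to the seed selection problem of [2] as well.

## 2. Related Work

Wilder and Vorobeychik [2] proved the factor $\alpha/3$ for RMOV with seed selection, and the tight factor $\alpha$ for two candidates. Abouei Mehrizi et al. [3] turned their argument into a general reduction from margin to score that loses a factor of three. This is the reduction used in [1]. Corò et al. [4] obtained $\alpha/3$ in a threshold model where the change in a ranking depends on the amount of influence received, a model we do not treat. To our knowledge, $\alpha/3$ is the best published factor for either objective when the number of candidates is unrestricted.

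D'Angelo et al. [5] introduced influence maximization by adding links at the seeds, and Chen et al. [6] observed that it inherits the hardness threshold $\alpha$. Castiglioni et al. [7] proved that constant factors are hard to obtain when links may be added between arbitrary voters.

Maximizing the minimum of $r$ monotone submodular functions with budget $B$ is inapproximable in general [8]. Chekuri et al. [9] achieve $\alpha-\epsilon$ for constant $r$, and Udwani [10] approaches $\alpha$ for $r=o(B/\log^3B)$. These results apply to MOV when there are few opponents. They do not apply to RMOV, which is an average of minima.

We borrow several standard techniques: the linear relaxation of maximum coverage [11], partial enumeration [12, 9], Poisson rounding [13], and importance sampling in the style of Karp, Luby and Madras [14].

## 3. Preliminaries

### 3.1. Influence Diffusion

Let $G=(V,E)$ be a directed graph with seed set $A_0$, and let $L=(A_0\times V)\setminus E$ be the set of possible *links*. A diffusion model is a distribution $\mathbf P$ over *live-edge graphs* $X\subseteq E\cup L$ [15].

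In the *Independent Cascade Model* (ICM), each pair $(u,v)$ belongs to $X$ independently with a given rational probability $p_{uv}\in[0,1]$. In the more general *triggering model*, each node independently draws its set of live incoming pairs from a distribution of its own.

A set $S\subseteq L$ *reaches* $v$ in $X$ if $X\cap(E\cup S)$ contains a path from $A_0$ to $v$. The part of such a path after its last seed uses at most one link. Hence
$$S\text{ reaches }v\iff \emptyset\text{ reaches }v,\text{ or }\{\ell\}\text{ reaches }v\text{ for some }\ell\in S.\tag{1}$$

### 3.2. Known Results

**Efron–Stein inequality** [16, Theorem 3.1]. Let $f$ be a bounded function of independent variables, and let $f_i$ be any bounded function of all of them except the $i$-th. Then $\mathrm{Var} f\le\sum_i\mathbf E(f-f_i)^2$.

**Harris' inequality** [16]. For increasing events in independent variables, the probability of the intersection is at least the product of the probabilities.

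The following extension of Feige's theorem [17] is due to Ezra, Feldman and Schlesinger.

**Proposition 1** ([18, Proposition 3.2]). *Fix $0<\eta<1/e$. Given a set system and an integer $k$, it is NP-hard to distinguish between two cases:*

- *(Yes) some $k$ sets cover all the elements;*
- *(No) for every $\lambda\le3$, any $\lambda k$ sets cover at most a fraction $1-e^{-\lambda}+\eta$ of the elements.*

The last result is needed only for ICM instances whose optimal gain is superpolynomially small.

**Proposition 2** (Feng, Fu and Guo [19, Theorem 1]). *There is a fully polynomial randomized approximation scheme for two-terminal reliability in directed graphs, that is, for the probability that one given node reaches another when edges are present independently.*

## 4. Problem Statement

The candidates are a target $c_*$ and opponents $c_1,\dots,c_r$. A voter $v$ who is reached transfers $w_{vj}\ge0$ points from each $c_j$ to $c_*$. In [1], $w_{vj}=1$ if $v$ ranks $c_j$ first and $c_*$ second, and $w_{vj}=0$ otherwise. General weights cover every positional scoring rule, because moving $c_*$ up a ranking gives it exactly the points lost by the candidates it overtakes.

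Let $g_j(S,X)$ be the sum of $w_{vj}$ over the voters that $S$ reaches in $X$, and let $g=\sum_jg_j$. Let $d_j\ge0$ be the largest initial score of an opponent minus the initial score of $c_j$, so that $\min_jd_j=0$. The two ways to measure the increase in the margin are
$$\mathrm{MOV}(S)=\min_j\ \mathbf E\big[g(S,X)+g_j(S,X)+d_j\big],$$
$$\mathrm{RMOV}(S)=\mathbf E\Big[\min_j\big(g(S,X)+g_j(S,X)+d_j\big)\Big].$$
Given a budget $1\le B\le|L|$, we maximize them over the *feasible* sets, namely the sets $S\subseteq L$ with $|S|\le B$.

For example, suppose that two opponents are tied and that $S$ converts one voter of each, independently with probability $1/2$. Then $\mathrm{MOV}(S)=3/2$ and $\mathrm{RMOV}(S)=5/4$.

Seed selection is the special case in which $A_0$ consists of one new isolated node whose links are always live.

Put $W=\sum_{v,j}w_{vj}$ and $g^*=\max_{|S|\le B}\mathbf E\,g(S,X)$. Both optima are at least $g^*$. We call an instance *admissible* if one of the following holds:

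- **(a)** its model is the ICM;
- **(b)** its model is a triggering model that can be sampled in polynomial time, and $g^*\ge W/n^c$ for a fixed constant $c$.

Every instance of the problem in [1] is admissible. The bound in (b) holds, for example, if each voter can be reached through some link with inverse polynomial probability.

## 5. Approximation Result

We first reduce both objectives to an explicit covering problem. We then bound the fluctuations of a randomized rounding and derive the factor $\alpha-\epsilon$.

Consider disjoint groups $U_1,\dots,U_r$ of *items*. Each item $u$ has a weight $w_u\ge0$ and a set $N_u\subseteq L$, and $S$ *covers* $u$ if $S\cap N_u\ne\emptyset$. Let $Y_j(S)$ be the weight of the covered items of $U_j$, and let $Y=\sum_jY_j$. Given *offsets* $D_j\ge0$, we call
$$\Phi(S)=Y(S)+\min_j\big(Y_j(S)+D_j\big)$$
a *margin function*.

**Lemma 1.** *For an admissible instance, one can construct in time $\mathrm{poly}(n,1/\epsilon)$ a margin function $\Phi$ and a sum $\Phi'$ of margin functions such that, with probability $1-O(1/n)$, every feasible $S$ satisfies*
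$$|\Phi(S)-\mathrm{MOV}(S)|\le\epsilon g^*\quad\text{and}\quad|\Phi'(S)-\mathrm{RMOV}(S)|\le\epsilon g^*.$$

**Proof.** Let $\omega(X)=g(L,X)$ in case (a) and $\omega(X)=W$ in case (b), and put $\Omega=\mathbf E\,\omega(X)$. If $\Omega=0$, both objectives vanish, so assume $\Omega>0$. We have $\Omega\le|L|g^*$ in case (a), by (1), and $\Omega\le n^cg^*$ in case (b).

Draw $X_1,\dots,X_R$ independently from the distribution $\mathbf P(X)\omega(X)/\Omega$. Put $b_i=\Omega/(R\,\omega(X_i))$, and define
$$\Phi(S)=\min_j\Big(\sum_ib_i\,(g+g_j)(S,X_i)+d_j\Big),\qquad \Phi'(S)=\sum_ib_i\min_j\big((g+g_j)(S,X_i)+d_j\big).$$
These have the required form by (1). A voter $v$ not reached by $\emptyset$ in $X_i$ gives an item of weight $b_iw_{vj}$ in group $j$, and the other voters contribute to the offsets.

If $0\le f\le2\omega$, then $\sum_ib_if(X_i)$ is an average of $R$ independent variables in $[0,2\Omega]$ with mean $\mathbf Ef$. This applies to $g+g_j$ and, since some $d_j$ is zero, to $\min_j(g+g_j+d_j)$. Hoeffding's inequality and a union bound over all $j$ and at most $(|L|+1)^B$ sets show that $R=\mathrm{poly}(n,1/\epsilon)$ suffices.

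It remains to sample in case (a). Choose a voter $v$ with probability proportional to $\sum_jw_{vj}\cdot\mathbf P(L\text{ reaches }v)$. Then draw $X$ conditioned on $L$ reaching $v$, deciding one edge at a time. This gives the desired distribution. After joining a new source to the seeds, each step needs only two-terminal reliabilities of graphs in which the decided edges have probability $0$ or $1$.

By Proposition 2, we can therefore generate the whole sample within total variation distance $1/n$, and estimate $\Omega$ within a factor $1\pm\epsilon$. The estimate adds an error $O(\epsilon g^*)$. Rescaling $\epsilon$ completes the proof. □

For $x\in\mathbb R_{\ge0}^L$ and $N\subseteq L$, write $x(N)=\sum_{\ell\in N}x_\ell$. If $x(L)\le k$, making *$k$ draws from $x$* means repeating the following $k$ times independently: select each link $\ell$ with probability $x_\ell/k$, or select nothing with the remaining probability. If $0\le z\le\min\{1,x(N_u)\}$, the draws cover $u$ with probability at least
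$$1-(1-z/k)^k\ge1-e^{-z}\ge\alpha z.\tag{2}$$

**Algorithm 1.** The input is a margin function $\Phi$, the budget $B$, and an integer $t\ge1$. If $B\le t$, use exhaustive search. Otherwise, perform the following steps for every $T\subseteq L$ of size $t$, and return the best set found.

1. Put $\delta=Y(T)/t$ and $D'_j=D_j+Y(T)+Y_j(T)$. Call a link $\ell$ *small* if $Y(T\cup\{\ell\})-Y(T)\le\delta$.
2. Take variables $x_\ell\ge0$ for the small links, with $x(L)\le B-t$, and variables $0\le z_u\le\min\{1,x(N_u)\}$ for the items not covered by $T$. Set all other $x_\ell$ and $z_u$ to zero. With $Z_j=\sum_{u\in U_j}w_uz_u$ and $Z=\sum_jZ_j$, maximize $\min_j(Z+Z_j+D'_j)$ by linear programming.
3. Let $S$ consist of $T$ and $B-t$ draws from $x$.

Let OPT be the maximum of $\Phi$ over feasible sets. The next bound does not depend on the number of groups.

**Lemma 2.** *For a fixed $T$, let $Y'_j=Y_j(S)-Y_j(T)$. Then*
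$$\mathbf E\max_j|Y'_j-\mathbf EY'_j|\le\sqrt{\delta\cdot\mathrm{OPT}}.$$

**Proof.** Let $\Delta_{ij}$ be the weight of the items of $U_j$ covered by the $i$-th draw but neither by $T$ nor by another draw. Put $\Delta_i=\sum_j\Delta_{ij}$. Only small links are drawn, so $\Delta_i\le\delta$. No item is counted for two draws, so $\sum_i\Delta_i\le Y(S)\le\mathrm{OPT}$.

The variable $Y'_j-\Delta_{ij}$ does not depend on the $i$-th draw. By the Efron–Stein inequality,
$$\sum_j\mathrm{Var}\,Y'_j\le\mathbf E\sum_{i,j}\Delta_{ij}^2\le\mathbf E\sum_i\Delta_i^2\le\delta\cdot\mathrm{OPT}.$$
The largest deviation is at most the Euclidean norm of the vector of deviations. The claim follows from Jensen's inequality. □

**Theorem 1.** *For every margin function, Algorithm 1 runs in $(|L|+1)^t$ times polynomial time and returns a feasible $S$ with*
$$\mathbf E\,\Phi(S)\ge\Big(\alpha-\frac{e}{4t}\Big)\mathrm{OPT}.$$

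**Proof.** Assume $B>t$. By monotonicity there is an optimal set $O$ of size $B$. Order it greedily, so that each link has the largest marginal gain in $Y$ among the remaining links of $O$. Let $T$ consist of the first $t$ links.

By submodularity, the gain of any $\ell\in O\setminus T$ with respect to $T$ is at most each of the first $t$ gains, whose sum is $Y(T)$. Thus $\ell$ is small. The indicator vector of $O\setminus T$ is therefore allowed in Step 2, and the linear program for this $T$ has value at least OPT.

Put $Y'=\sum_jY'_j$, so that $\Phi(S)=Y'+\min_j(Y'_j+D'_j)$. By (2) and $D'_j\ge Y(T)$, every $j$ satisfies
$$\mathbf EY'+\mathbf EY'_j+D'_j\ge\alpha(Z+Z_j+D'_j)+(1-\alpha)D'_j\ge\alpha\,\mathrm{OPT}+\frac{Y(T)}e.$$
Lemma 2 now gives
$$\mathbf E\,\Phi(S)\ge\alpha\,\mathrm{OPT}+\frac{Y(T)}e-\sqrt{\frac{Y(T)\,\mathrm{OPT}}t}.$$
By the AM–GM inequality, the square root is at most $Y(T)/e+e\,\mathrm{OPT}/(4t)$. □

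**Corollary 1.** *For admissible instances, and in particular for all ICM instances, a randomized algorithm running in time $n^{O(1/\epsilon)}$ finds, with probability $1-O(1/n)$, a feasible $S$ such that*
$$\mathrm{MOV}(S)\ge\Big(1-\frac1e-\epsilon\Big)\max_{|S^*|\le B}\mathrm{MOV}(S^*).$$

**Proof.** Apply Theorem 1 with $t=\lceil1/\epsilon\rceil$ to the function $\Phi$ of Lemma 1. The value obtained is at most OPT and has mean at least $(\alpha-\epsilon)\mathrm{OPT}$. Hence it is at least $(\alpha-2\epsilon)\mathrm{OPT}$ with probability at least $\epsilon$. Keep the best of $\lceil\epsilon^{-1}\ln n\rceil$ runs. By Lemma 1 this is an $(\alpha-4\epsilon)$-approximation for MOV, and we rescale $\epsilon$. □

## 6. Improving the Running Time and Handling the Realized Margin

In this section we replace the enumeration by one stronger linear program. The factor becomes $\rho$, but the analysis applies to each term of a sum of margin functions, and hence to RMOV.

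Consider one term, with $D_1\le D_2\le\cdots$. We may assume that it has at least two groups, by adding an empty group with a large offset. We may also assume $D_1=0$, since removing a nonnegative constant from the objective only makes approximation harder. Put $h=D_2$.

All terms share variables $x_\ell\ge0$ with $x(L)\le B$. Each term has its own nonnegative variables $z_u$, $s$, $\mu$, and $y_{\ell u}$ for $u\in U_1$ and $\ell\in N_u$. Write
$$Z_j=\sum_{u\in U_j}w_uz_u,\qquad Z=\sum_jZ_j,\qquad \bar D_1=0,\qquad \bar D_j=D_j-h+s\quad(j\ge2).$$
The constraints of the term are
$$z_u\le1,\qquad z_u\le x(N_u),\qquad \mu\le Z_j+\bar D_j\ \text{ for all }j,\tag{3}$$
$$y_{\ell u}\le x_\ell,\qquad\sum_\ell y_{\ell u}\le1,\qquad\sum_uw_uy_{\ell u}\le hx_\ell,\qquad s=\sum_{\ell,u}w_uy_{\ell u}\le h.\tag{4}$$
Note that $0\le\bar D_j\le D_j$ and $\bar D_2=s$.

The variable $s$ measures how much of the lead $h$ of the first opponent is removed. Constraints (4) prevent a very heavy item with a tiny $z_u$ from accounting for that whole lead.

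**Algorithm 2.** Maximize the sum of $Z+\mu$ over all terms, subject to $x(L)\le B$, (3) and (4). Return the set $S$ given by $B$ draws from $x$.

**Lemma 3.** *The value of the linear program is at least the maximum of the given sum over feasible sets.*

**Proof.** Let $x$ be the indicator of a feasible set $O$. In each term, let $z_u$ indicate whether $O$ covers $u$, and set
$$s=\min\{Y_1(O),h\},\qquad \mu=\min_j(Y_j(O)+D_j).$$
If $s>0$, assign each covered $u\in U_1$ to one link $\ell\in O\cap N_u$ and put $y_{\ell u}=s/Y_1(O)$. All other $y_{\ell u}$ are zero. Then (4) holds.

If $Y_1(O)\ge h$, then $\bar D_j=D_j$ for all $j$. Otherwise $\mu=Z_1=s\le\bar D_j$ for all $j\ge2$. In both cases (3) holds, and $Z+\mu$ is the value of the term at $O$. □

From now on we fix a solution of the program and one term. Let $M=\min_j(Y_j(S)+D_j)$.

**Lemma 4.** $\mathbf EM\ge s/2$.

**Proof.** Assume $s>0$. Let $f_i$ be the value of $\min\{Y_1,h\}$ after $i$ draws. Then $M\ge f_B$.

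Condition on the first $i$ draws, and suppose that $f=f_i<s$. For $x_\ell>0$, let $a_\ell=\sum_uw_uy_{\ell u}/x_\ell$, where the sum runs over the uncovered items $u\in U_1$ with $\ell\in N_u$. By (4), $a_\ell$ is at most $h$ and at most the marginal gain of $\ell$ in $Y_1$. Moreover, $\sum_\ell x_\ell a_\ell\ge s-f$. Drawing $\ell$ increases $f$ by at least
$$\min\{a_\ell,h-f\}\ge a_\ell(1-f/h)\ge a_\ell(1-f/s).$$
Hence, whatever the value of $f_i$, the conditional expected increase is at least $(s-f_i)_+^2/(sB)$, where $a_+=\max\{a,0\}$.

Let $\gamma_i=1-\mathbf Ef_i/s$. This sequence is nonincreasing and starts at $1$. If $\gamma_B\le0$, we are done. Otherwise Jensen's inequality gives $\gamma_{i+1}\le\gamma_i-\gamma_i^2/B$, so $1/\gamma_{i+1}\ge1/\gamma_i+1/B$. Thus $\gamma_B\le1/2$. □

Since the number of draws is fixed, the events of covering different items may be negatively correlated. The next lemma shows that the linear part of the objective compensates for this. For $\beta,\theta_1,\dots,\theta_k\in[0,1]$, define
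$$H_\beta(\theta_1,\dots,\theta_k)=\sum_{i=1}^k\Big(1-\frac{\theta_i}e\Big)+\beta\alpha^k\prod_{i=1}^k\theta_i.$$
Let $I_u$ indicate that $S$ covers $u$, and put $\theta(u)=(1-e^{-z_u})/\alpha\in[0,1]$.

**Lemma 5.** *For every nonempty set $K$ of items with $z_u>0$, and every $\beta\in[0,1]$,*
$$\mathbf E\Big[\sum_{u\in K}\frac{I_u}{z_u}+\beta\prod_{u\in K}I_u\Big]\ge H_\beta\big((\theta(u))_{u\in K}\big).$$

**Proof.** Let $\Psi_m$ be the left-hand side when $m$ draws are made, each still with probabilities $x_\ell/B$. We first show that $\Psi_m$ is concave in $m$.

Condition on the first $m$ draws, and let $A\subseteq K$ be the set of uncovered items. Put $p_u=x(N_u)/B$, and consider two further draws. The second difference $\Psi_{m+2}-2\Psi_{m+1}+\Psi_m$ is the expectation of the value with both draws, minus the values with each one alone, plus the value with neither.

The sum over $u$ contributes
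$$-\sum_{u\in A}p_u^2/z_u\le-\sum_{u\in A}p_u^2.$$
The product contributes at most the probability that the two draws cover $A$ together while neither does so alone. This event requires $|A|\ge2$. Fix $u\in A$, and let $v$ maximize $p_v$ over $A\setminus\{u\}$. In this event, one draw covers $u$, and the other covers the first item of $A$, in a fixed order, that the former misses. The probability is thus at most $2p_up_v\le p_u^2+p_v^2$. So the second difference is nonpositive.

By Jensen's inequality, $\Psi_B\ge\mathbf E\Psi_m$ when $m$ is Poisson with mean $B$. With this random number of draws, the links are selected independently, each with probability $1-e^{-x_\ell}$. Item $u$ is then covered with probability at least $q_u=1-e^{-z_u}=\alpha\theta(u)$. Harris' inequality yields
$$\Psi_B\ge\sum_{u\in K}\frac{q_u}{z_u}+\beta\prod_{u\in K}q_u.$$
Finally, $q_u/z_u=\int_0^1(1-q_u)^\sigma d\sigma$ is a concave function of $q_u$. It equals $1$ at $q_u=0$ and $\alpha$ at $q_u=\alpha$, so it is at least $1-\theta(u)/e$. □

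**Lemma 6.** *Given $\theta_1\in[0,1]$, put $\beta=1$ if $\theta_1\ge0.3$, and $\beta=0.8$ otherwise. Then*
$$H_\beta(\theta_1)+\frac{1-\beta}2\ge2\rho,$$
*and $H_\beta(\theta_1,\dots,\theta_k)\ge(k+1)\rho$ for all $k\ge2$ and all $\theta_2,\dots,\theta_k\in[0,1]$.*

**Proof.** We use $2\rho<1.075$, $3\rho<1.612$ and $4\rho<2.149$.

The first expression equals $1+\theta_1(\beta\alpha-1/e)+(1-\beta)/2$. It exceeds $1.079$ when $\beta=1$, and it is at least $1.1$ when $\beta=0.8$.

Let $k\ge2$. Since $H_\beta$ is affine in each argument, we may assume $\theta_2,\dots,\theta_k\in\{0,1\}$. If one of them is zero, then
$$H_\beta\ge1+(k-1)\alpha\ge(k+1)\rho,\tag{5}$$
because $1+\alpha>3\rho$ and $\alpha>\rho$. Otherwise
$$H_\beta=1+(k-1)\alpha-\theta_1(1/e-\beta\alpha^k).$$

If $\beta=0.8$, then $\theta_1<0.3$, and this exceeds $1.617$ for $k=2$. For $k\ge3$ it is at least $1+(k-1)\alpha-0.3/e$, which exceeds $2.153$ at $k=3$ and grows by $\alpha>\rho$ with each increment of $k$.

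If $\beta=1$, the expression lies between its values at $\theta_1=0$ and $\theta_1=1$. The first is handled by (5), and the second is $k\alpha+\alpha^k$. For $k=2,3,4,5$, the ratio $(k\alpha+\alpha^k)/(k+1)$ equals
$$0.5546\ldots,\qquad\rho,\qquad0.5376\ldots,\qquad0.5435\ldots$$
For $k\ge6$ it is at least $6\alpha/7>0.541$. □

**Theorem 2.** *Given any explicit sum of margin functions, Algorithm 2 runs in polynomial time and returns a feasible set whose expected value is at least $\rho$ times the optimum.*

**Proof.** By Lemma 3, it suffices to show that $\mathbf E[Y(S)+M]\ge\rho(Z+\mu)$ for each term. If $\mu=0$ this follows from (2), so assume $\mu>0$.

For each group with $Z_j>0$, let $\pi_j(u)=w_uz_u/Z_j$, a probability distribution on $U_j$. Summing over its support, define
$$P_j=\sum_u\pi_j(u)I_u,\qquad Q_j=\sum_u\pi_j(u)\frac{I_u}{z_u},\qquad\theta_j=\sum_u\pi_j(u)\theta(u).$$
Then $0\le P_j\le1$ and $Y_j(S)\ge Z_jQ_j\ge Z_jP_j$. By (2), $\mathbf EQ_j\ge\alpha$.

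For $0\le\tau<\mu$, let $J(\tau)=\{j:\bar D_j\le\tau\}$. Index $j$ belongs to $J(\tau)$ on an interval of length $a_j=(\mu-\bar D_j)_+$, and $a_j\le Z_j$ by (3). In particular, groups with $Z_j=0$ never belong to $J(\tau)$, and we omit them from the sums below. We obtain
$$Z+\mu=\sum_j(Z_j-a_j)+\int_0^\mu\big(|J(\tau)|+1\big)\,d\tau,\tag{6}$$
$$Y(S)\ge\sum_j(Z_j-a_j)Q_j+\int_0^\mu\sum_{j\in J(\tau)}Q_j\,d\tau.\tag{7}$$
We also claim that
$$M\ge\int_0^\mu\prod_{j\in J(\tau)}P_j\,d\tau.\tag{8}$$
To see this, take any group $i$. If $a_i=0$, the integral is at most $\mu\le\bar D_i\le D_i$. If $a_i>0$, the integrand is at most $1$ before $\bar D_i$ and at most $P_i$ afterwards. The integral is then at most $\bar D_i+a_iP_i\le D_i+Y_i(S)$. Minimizing over $i$ proves (8).

Index $1$ belongs to every $J(\tau)$. Choose $\beta$ from $\theta_1$ as in Lemma 6. For a fixed $\tau$, pick one item from each $\pi_j$ with $j\in J(\tau)$, independently, and average Lemma 5 over these choices. As $H_\beta$ is affine in each argument,
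$$\mathbf E\Big[\sum_{j\in J(\tau)}Q_j+\beta\prod_{j\in J(\tau)}P_j\Big]\ge H_\beta\big((\theta_j)_{j\in J(\tau)}\big).$$
Now bound $Y(S)$ by (7), $\beta M$ by (8), and $(1-\beta)M$ by Lemma 4. This gives
$$\mathbf E[Y(S)+M]\ge\alpha\sum_j(Z_j-a_j)+\int_0^\mu H_\beta\big((\theta_j)_{j\in J(\tau)}\big)\,d\tau+\frac{(1-\beta)s}2.$$

We have $J(\tau)=\{1\}$ only when $\tau<\bar D_2=s$. The last summand therefore supplies an extra $(1-\beta)/2$ for every such $\tau$. By Lemma 6, the last two summands together are at least $\rho\int_0^\mu(|J(\tau)|+1)\,d\tau$. Since $\alpha>\rho$, comparison with (6) completes the proof. □

**Corollary 2.** *For admissible instances, and in particular for all ICM instances, each of MOV and RMOV can be approximated within $\rho-\epsilon$, with probability $1-O(1/n)$, in time $\mathrm{poly}(n,1/\epsilon)$.*

**Proof.** Apply Theorem 2 to the function $\Phi$ or $\Phi'$ of Lemma 1, and repeat the rounding as in Corollary 1. □

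## 7. Hardness of Approximation

We now show that the factors $\alpha$ and $\rho$ cannot be improved on admissible instances. Part (i) below is the standard coverage reduction (compare [2, 6]), included for completeness.

**Theorem 3.** *For every fixed $\epsilon>0$, the following are NP-hard on admissible instances of the link problem under plurality:*

1. *(i) approximating MOV within $\alpha+\epsilon$, in the ICM with two candidates;*
2. *(ii) approximating RMOV within $\rho+\epsilon$, in the triggering model with four candidates;*
3. *(iii) approximating RMOV within $0.591$, in the ICM with three candidates.*

*A randomized polynomial-time algorithm for any of them would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take an instance of Proposition 1 with $\eta$ sufficiently small. A *copy* of it has a node for each set, a node for each element, and an always-live edge from each set to each of its elements. There is one isolated seed. Its links to set nodes are always live, and its other links are never live. Voters rank $c_*$ first unless stated otherwise.

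(i) Use one copy and $B=k$. Let the element nodes rank $c_1$ first and $c_*$ second. Then MOV is twice the number of covered elements. The optimum in the No case is at most $\alpha+\eta$ times the optimum in the Yes case.

(ii) Use three copies and $B=3k$. Add voters $v_1,v_2,v_3$, where $v_i$ ranks $c_i$ first and $c_*$ second. Voter $v_i$ has an incoming edge from every element of copy $i$. Exactly one of these edges, chosen uniformly, is live. Condition (b) holds, since $W=3$ and $g^*$ is at least the reciprocal of the number of elements.

The three opponents are tied. If $S$ covers a fraction $q_i$ of copy $i$, the voters $v_i$ are reached independently with probabilities $q_i$. Thus
$$\mathrm{RMOV}(S)=q_1+q_2+q_3+q_1q_2q_3.$$
In the Yes case the optimum is $4$.

In the No case, suppose that $S$ selects $\lambda_ik$ sets in copy $i$, so that $\sum_i\lambda_i\le3$. By concavity of $1-e^{-\lambda}$, the mean of the $q_i$ is at most $\alpha+\eta$. The AM–GM inequality gives
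$$\mathrm{RMOV}(S)\le3(\alpha+\eta)+(\alpha+\eta)^3,$$
which tends to $4\rho$ as $\eta\to0$.

(iii) Use one copy and $B=k$. By duplicating all elements equally, we may assume that their number $N$ is as large as needed. Element nodes rank $c_1$ first and $c_*$ second.

Each element has an edge of probability $2/(3N)$ to a private gate node. Each gate has always-live edges to $N$ private voters who rank $c_2$ first and $c_*$ second. Add $N^2-N$ isolated supporters of $c_1$, so that the two opponents are tied.

If $S$ covers a fraction $q$ of the elements, then $g_1=qN$ and $g_2=N\xi$, where $\xi$ is binomial with parameters $qN$ and $2/(3N)$. The minimum of $g_1$ and $g_2$ is $qN$ if $\xi\ge1$, and zero otherwise. Therefore
$$\frac{\mathrm{RMOV}(S)}N=q\Big(\frac83-\Big(1-\frac2{3N}\Big)^{qN}\Big).$$
This is increasing in $q$ and converges uniformly to $\varphi(q)=q\,(8/3-e^{-2q/3})$ as $N\to\infty$. In the Yes case $q=1$ is attainable, while in the No case $q\le\alpha+\eta$. The claim follows from $\varphi(\alpha)/\varphi(1)=0.5902\ldots<0.591$. □

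## 8. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of the problem of Corò, D'Angelo and Velaj is $1-1/e$ for any number of candidates. Under the same assumption, the expected realized margin is strictly harder. On admissible triggering instances its threshold is exactly $\rho\approx0.537$.

Two questions remain open. For RMOV in the ICM alone, we place the threshold only between $\rho$ and $0.591$. For MOV, we do not know whether $1-1/e-\epsilon$ can be reached in time polynomial in $1/\epsilon$ as well as in $n$. We also note that our algorithms solve large linear programs, and we have not evaluated them experimentally.
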